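# Sharp Guarantees for the Permutation Approach to Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation estimate measures how much a model overfits randomly permuted labels, and charges that amount to the fit on the real labels. We ask how much more the real labels can be overfit. Consider least squares over a convex model that has an intercept and is closed under negation. At fixed inputs with exchangeable noise, the answer is a factor of **4/3** if the noise is symmetric, and **16/7** in general. These bounds hold in expectation, for every target and sample size, and both constants are best possible. For random inputs and bounded data, we show that the normalized permutation estimate bounds the excess risk at a fast rate, however imbalanced the labels are.

## 1 Introduction

A simple way to find out whether a model overfits is to train it on labels that carry no information. Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be a data set, and let $g$ minimize
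$$e_{\rm in}(h)=\frac1n\sum_{i=1}^n(h(\mathbf x_i)-y_i)^2$$
over a model $\mathcal H$. Write $e_{\rm out}$ for the expected squared error on fresh data, and $e_{\rm gen}=e_{\rm out}-e_{\rm in}$. Magdon-Ismail and Mertsalov (2011) refit the model to the permuted labels $y_i^\pi=y_{\pi_i}$, obtaining $g^\pi$, and estimate $e_{\rm gen}(g)$ by
$$\widehat e_{\rm gen}=\mathbb E_\pi[e^\pi_{\rm gen}],\qquad e^\pi_{\rm gen}=\frac2n\sum_{i=1}^n(y_i^\pi-\bar y)\,g^\pi(\mathbf x_i).$$
Here $\pi$ is a uniform random permutation, and a bar denotes a sample mean.

They call the transfer from permuted to real labels a "leap of faith". For binary classifiers they support it by a bound involving $2\widehat e_{\rm gen}$, an $O(n^{-1/2})$ remainder, and a bias that persists when the classes are imbalanced. For regression they give no bound.

To see what is at issue, take a linear model with $d$ features and iid noise of variance $\sigma^2$. Apart from the intercept, the expected overfitting at fixed inputs is $2\sigma^2d/n$. The permutation estimate is $2\hat\sigma_y^2d/n$, where $\hat\sigma_y^2=\frac1{n-1}\sum_i(y_i-\bar y)^2$. The target can only increase $\mathbb E\hat\sigma_y^2$, so the estimate is safe.

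If the weights are constrained, this reasoning fails. Permuted labels tend to probe the center of the model, whereas the target may push the real fit to a more flexible part of it. How much can this cost?

### 1.1 Our Results

Call $\mathcal H$ *regular* if it is convex, closed under negation and under adding constants, and its restriction to the sample is a closed subset of $\mathbb R^n$. Examples are the constrained forms of the lasso, kernel ridge regression and total variation denoising, each with a free intercept.

First fix the inputs, and let $y=f+\xi$ with $f$ arbitrary and $\xi$ exchangeable and centered. For every regular model we prove
$$\mathbb E\,e_{\rm gen}(g)-2\,\mathbb E\bar\xi^{\,2}\ \le\ c\;\mathbb E\,\widehat e_{\rm gen}.\tag{1}$$
The subtracted term is exactly the contribution of the intercept, which is $2\sigma^2/n$ for iid noise. The best constants are as follows (Theorems 1 and 2).

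| Noise | Best constant in (1) |
|---|---|
| exchangeable and symmetric, or iid with any given symmetric law | $4/3$ |
| iid with two values, whose probabilities have ratio $\rho\le1$ | $c_\rho=\dfrac{16}{(1+\rho)(7-\rho)}$ |
| arbitrary exchangeable, or arbitrary iid | $16/7$ |

Noise laws are assumed nondegenerate. Among iid laws, the constant is $4/3$ *only* for the symmetric ones. A factor of 2 is not always enough, since $c_{1/9}\approx2.09$.

Next let the data be iid from any distribution, with bounded labels and hypotheses of bounded oscillation. Define the *permutation dimension*
$$\widehat d=\frac{n\,\widehat e_{\rm gen}}{2\hat\sigma_y^2},$$
and set $\widehat d=n-1$ if all labels coincide. If $h^*$ is the best hypothesis in $\mathcal H$, then with probability at least $1-\delta$ (Theorem 4),
$$e_{\rm out}(g)\le e_{\rm out}(h^*)+O\!\left(\frac{\widehat d+\ln(2/\delta)}{n}\right).$$
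The implied constant does not depend on the balance of the labels. The proof applies the $4/3$ bound to a sum of many permuted label vectors, treating each in turn as the noise and the others as the target.

**Note to Practitioners.** The guarantees are one-sided: a strong target can make $\widehat e_{\rm gen}$ conservative. They also require that the permuted fits keep the same *constraint*. If the lasso is refitted with the same *penalty*, no constant works (Section 4).

**Paper Outline.** Section 2 proves (1) and its sharpness. Section 3 treats random inputs and concentration. Section 4 gives counterexamples outside our assumptions.

### 1.2 Related Work

Three lines of work are relevant.

(i) *Statistical methods.* At fixed inputs, expected overfitting is a covariance between labels and fitted values (Efron, 2004), which defines the degrees of freedom. These need not grow with the model (Kaufman and Rosset, 2014), and can be unbounded for nonconvex models (Janson *et al.*, 2015). Chatterjee (2014) describes convex least squares through local Gaussian widths. Prasadan and Neykov (2024) note that, for a symmetric convex set, these widths are largest at the center. Such arguments give Gaussian comparisons up to unspecified constants. We use the same midpoint property of symmetric sets, and obtain exact constants without a Gaussian assumption.

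(ii) *Bounds.* Fast rates follow from local Rademacher complexities (Bartlett *et al.*, 2005) and offset complexities (Liang *et al.*, 2015). Our functional $\Phi$ below is an offset complexity, and our localization argument is standard. The new step is to control these complexities by permuting the observed labels.

(iii) *Sampling methods.* Wild refitting (Wainwright, 2025; Hu and Simchi-Levi, 2026) bounds overfitting by refitting to randomly signed residuals. It is local to the fit and allows heteroscedastic noise. However, Wainwright's bound requires a suitably chosen noise scale, and contains a pilot error and a term involving the largest noise value. Inequality (1) has none of these.

**Permutation Methods.** Tibshirani and Knight (1999) earlier used the covariance under permuted labels, normalized by the label variance, in their covariance inflation criterion. Magdon-Ismail (2010) proves permutation bounds for classification. Tolstikhin *et al.* (2015) compare permutations of balanced signs with Rademacher signs. We know of no earlier finite-sample guarantee for $\widehat e_{\rm gen}$ over general convex regression models.

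The quadratic step in Lemma 1(ii) is borrowed from the proof by Correa *et al.* (2008) of the $4/3$ price of anarchy of Roughgarden and Tardos (2002).

## 2 The Permutation Estimate for Regular Models

Identify each hypothesis with its vector of values on the sample, and let
$$K=\{h-\bar h\mathbf 1:h\in\mathcal H\}\subseteq\mathbf 1^\perp .$$
This set is closed and convex, and $K=-K$. Conversely, each such set comes from the regular model $\mathbb R\mathbf 1+K$ on $n$ distinct inputs.

Let $\Pi$ be the Euclidean projection onto $K$, so that $g=\bar y\mathbf 1+\Pi y$. Define
$$\Gamma(z)=\langle z,\Pi z\rangle,\qquad \Phi(z)=\max_{u\in K}\Big\{\langle z,u\rangle-\tfrac14\|u\|^2\Big\}.$$
Neither function changes when a constant vector is added to $z$, and $e^\pi_{\rm gen}=\frac2n\Gamma(y^\pi)$. The function $\Phi$ is nonnegative, even and convex.

**Lemma 1.** *For $z,z'\in\mathbb R^n$:*

*(i) $\|\Pi z-\Pi z'\|^2\le\langle z-z',\Pi z-\Pi z'\rangle$.*

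*(ii) $\frac34\Gamma(z)\le\Phi(z)\le\Gamma(z)$.*

*(iii) If $u_0\in K$ and $G=\sup_{u\in K}\langle z-u_0,u-u_0\rangle$, then*
$$\|\Pi z-u_0\|^2\le G,\qquad \Gamma(z)\le\langle z,u_0\rangle+G+\|u_0\|\sqrt G.$$

*Proof.* The projection $p=\Pi z$ satisfies
$$\langle z-p,u-p\rangle\le0\qquad(u\in K).\tag{2}$$
Adding the instances of (2) for $z$ and $z'$ gives the standard inequality (i). Also by (2),
$$\langle z,u\rangle\le\langle z,p\rangle+\langle p,u\rangle-\|p\|^2\le\Gamma(z)+\tfrac14\|u\|^2,$$
so $\Phi\le\Gamma$. Taking $u=0$ in (2) gives $\|p\|^2\le\Gamma(z)$, so the choice $u=p$ in $\Phi$ gives $\Phi\ge\frac34\Gamma$.

For (iii), inequality (2) gives $\|p-u_0\|^2\le\langle z-u_0,p-u_0\rangle\le G$. Now use
$$\langle z,p\rangle=\langle z,u_0\rangle+\langle z-u_0,p-u_0\rangle+\langle u_0,p-u_0\rangle.\qquad\blacksquare$$

### 2.1 Bounding the Generalization Error

For the rest of Section 2 the inputs are fixed and $y=f+\xi$, where $f\in\mathbb R^n$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2<\infty$. The out-sample error is $e_{\rm out}(h)=\frac1n\mathbb E_{\xi'}\|h-f-\xi'\|^2$, with $\xi'$ an independent copy of $\xi$. Expanding the squares gives
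$$\mathbb E\,e_{\rm gen}(g)=2\,\mathbb E\bar\xi^{\,2}+\frac2n\,\omega(f),\qquad \omega(f)=\mathbb E\langle\xi,\Pi(f+\xi)\rangle.\tag{3}$$

**Lemma 2.** *For every $f$ we have $\omega(f)\le c\,\mathbb E\Phi(\xi)$, where*

*(a) $c=16/7$ in general;*

*(b) $c=4/3$ if $\xi$ is symmetric, that is, has the same law as $-\xi$;*

*(c) $c=c_\rho$ if the $\xi_i$ are iid and take two values, whose probabilities have ratio $\rho\in(0,1]$.*

*Proof.* Write $p=p(\xi)=\Pi(f+\xi)$ and $\omega=\omega(f)$. Apply Lemma 1(i) to two independent copies and take expectations:
$$\mathbb E\|p-\mathbb Ep\|^2=\tfrac12\mathbb E\|p(\xi)-p(\xi')\|^2\le\omega.\tag{4}$$
In each case we find a number $a$ and a random point $u\in K$ with
$$\mathbb E\langle\xi,u\rangle=a\omega,\qquad \mathbb E\|u\|^2\le a^2\,\mathbb E\|p-\mathbb Ep\|^2.\tag{5}$$
Then (4) gives $\mathbb E\Phi(\xi)\ge(a-a^2/4)\,\omega$. Each $u$ will be half the difference of two points of $K$, and hence will lie in $K$.

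(a) Take $u=\frac12(p-\mathbb Ep)$. Then (5) holds with $a=\frac12$, and $a-a^2/4=\frac7{16}$.

(b) Take $u=\frac12(p(\xi)-p(-\xi))$. By symmetry and the triangle inequality, (5) holds with $a=1$, and $a-a^2/4=\frac34$.

(c) Form $\tilde\xi$ from $\xi$ independently in each coordinate. The rarer value is always replaced by the other one, and the other one is replaced by the rarer value with probability $\rho$. The commoner value is $-\rho$ times the rarer one, so $\mathbb E[\tilde\xi_i\mid\xi]=-\rho\xi_i$.

As in the analysis of Boolean functions, expand $p=\sum_{J\subseteq[n]}p_J\chi_J$ in the orthonormal basis $\chi_J=\prod_{i\in J}(\xi_i/\sigma)$, where $\sigma^2=\mathbb E\xi_1^2$. Take
$$u=\tfrac12\big(p(\xi)-\mathbb E[p(\tilde\xi)\mid\xi]\big)=\sum_J\frac{1-(-\rho)^{|J|}}2\,p_J\chi_J .$$
With $a=(1+\rho)/2$, the multiplier is $0$ for $J=\emptyset$, equals $a$ for $|J|=1$, and always lies in $[0,a]$. Only the terms with $|J|=1$ correlate with $\xi$. So (5) holds, and $a-a^2/4=1/c_\rho$. ∎

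**Theorem 1.** *Let $\mathcal H$ be regular and $\xi$ exchangeable. Then (1) holds for every $f$, with the constants of Lemma 2.*

*Proof.* By exchangeability, $\xi^\pi$ is independent of $\pi$ and has the law of $\xi$. Also $\mathbb E_\pi f^\pi=\bar f\mathbf 1$. By Lemma 1(ii) and Jensen's inequality, conditionally on $\xi^\pi$,
$$\frac n2\,\mathbb E\,\widehat e_{\rm gen}\ge\mathbb E\Phi(\xi^\pi+f^\pi)\ge\mathbb E\Phi(\xi^\pi+\bar f\mathbf 1)=\mathbb E\Phi(\xi).$$
Combine this with (3) and Lemma 2. ∎

### 2.2 Optimality of the Constants

Let $\mu$ be a centered law with variance $\sigma^2\in(0,\infty)$ and quantile function $Q$. Let $c(\mu)$ be the least constant for which (1) holds for all $n$, all regular models and all targets, when the noise is iid with law $\mu$. Set
$$\rho(\mu)=-\frac1{\sigma^2}\int_0^1Q(t)\,Q(1-t)\,dt\ \in[0,1].$$
By the equality case of Cauchy–Schwarz, $\rho(\mu)=1$ exactly when $\mu$ is symmetric. For a two-valued law, $\rho(\mu)$ is the ratio of the smaller probability to the larger.

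**Theorem 2.** *For every such $\mu$, $c(\mu)\ge c_{\rho(\mu)}$. This remains true if the target is required to lie in the model.*

Since $c_\rho$ decreases strictly from $c_0=16/7$ to $c_1=4/3$, the two theorems give the table of Section 1.1.

**Corollary 1.** *We have $4/3\le c(\mu)\le16/7$, and $c(\mu)=4/3$ if and only if $\mu$ is symmetric. For two-valued laws $c(\mu)=c_{\rho(\mu)}$. In particular, $\sup_\mu c(\mu)=16/7$.*

#### 2.2.1 Proof of Theorem 2

We build a model with a face on which $d$ noise coordinates can be fitted almost exactly, and we put the target on that face. The model also contains a tiny ball of very high dimension, which competes with the face when the labels are permuted.

**The model.** Rescale so that $\sigma=1$, and put
$$\rho=\rho(\mu),\qquad a=\frac{1+\rho}2,\qquad\gamma=1-\frac a2,\qquad n=d^4 .$$
All limits are as $d\to\infty$, and $o_P,O_P$ denote orders in probability.

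Let $b_i=d\int_{(i-1)/d}^{i/d}Q$ for $i\le d$. Let $B\subset\mathbf 1^\perp$ consist of the vectors whose first $d$ coordinates are a rearrangement of $b$ and whose other coordinates vanish. Put $F=B\cup(-\rho B)$.

The step function with values $b_i$ tends to $Q$ in $L^2(0,1)$, and its norm is at most 1. Hence $d-o(d)\le\|b\|^2\le d$. By the rearrangement inequality,
$$-\rho d-o(d)\le\langle\beta,\phi\rangle\le d\qquad\text{uniformly over }\beta\in B,\ \phi\in F.\tag{6}$$
The empirical quantile function of $\xi_1,\dots,\xi_d$ also tends to $Q$ in $L^2$ almost surely, because it converges almost everywhere and its norm converges. So there is a random $\beta(\xi)\in B$ with
$$\sum_{i\le d}(\xi_i-\beta_i(\xi))^2=o_P(d).\tag{7}$$

Let $v\in\mathbf 1^\perp$ be a unit vector that vanishes on the first $d$ coordinates and has entries $\pm(n-d)^{-1/2}$ elsewhere (note that $n-d$ is even). Let $W$ be the centered ball in $\mathbf 1^\perp$ of radius $r=a\gamma d/\sqrt n=O(1/d)$. Define
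$$K=\operatorname{conv}\big((dv+F)\cup-(dv+F)\cup W\big),\qquad f=dv .$$
The vectors of $B$ average to zero, so $f\in K$.

**The real labels.** Take $\beta=\beta(\xi)$, $u_0=(1-d^{-2/3})(dv+\beta)\in K$, and $w=y-u_0$. By (7),
$$\langle w,v\rangle=d^{1/3}+O_P(1),\qquad\max_{\phi\in F}|\langle w,\phi\rangle|=o_P(d),\qquad r\|w\|=O_P(d).$$
So, with probability tending to one, $\langle w,\cdot\rangle$ is maximized over $K$ at a point of $dv+F$, with value $d\langle w,v\rangle+o_P(d)$. The gap in Lemma 1(iii) is therefore
$$G=d^{1/3}\langle w,v\rangle+o_P(d)=o_P(d).$$
It follows that $\|\Pi y-dv-\beta(\xi)\|^2=o_P(d)$. For an independent copy $y'$ of $y$, (7) and the law of large numbers give $\|\Pi y-\Pi y'\|^2=2d+o_P(d)$. By (4) and Fatou's lemma,
$$\liminf\ \omega(f)/d\ge1.\tag{8}$$

**The permuted labels.** Put $z=y^\pi-\bar y\mathbf 1$, $\beta=\beta(\xi^\pi)$ and $\tau=\langle z,v\rangle$. Since $\|f\|_\infty\to0$ and $\bar y=o_P(1)$,
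$$\sum_{i\le d}(z_i-\beta_i)^2=o_P(d),\qquad\|z\|=(1+o_P(1))\sqrt n .$$
Given $y$, the vector $z$ has mean zero, and its covariance is $\hat\sigma_y^2$ times the projection onto $\mathbf 1^\perp$. Hence $\mathbb E\tau^2=\mathbb E\hat\sigma_y^2=1+o(1)$.

Set $\theta=\big(\tau+\gamma(1-\rho)/2\big)/d=O_P(1/d)$, and
$$u_0=\tfrac12\Big[(\tfrac12+\theta)(dv+\beta)+(\tfrac12-\theta)(-dv+\rho\beta)\Big]+\frac r2\frac z{\|z\|}.$$
This point lies in $K$ when $|\theta|\le\frac12$ and $z\neq0$, an event whose probability tends to one. Collecting terms,
$$u_0=\theta d\,v+\Big(\frac a2+O_P(1/d)\Big)\beta+\frac r2\frac z{\|z\|},$$
so
$$\|u_0\|^2=\frac{a^2}4d+o_P(d),\qquad\langle z,u_0\rangle=\frac{a+a\gamma}2\,d+o_P(d)=\Big(a-\frac{a^2}4\Big)d+o_P(d).\tag{9}$$

Let $w=z-u_0$. By (9), $\langle w,u_0\rangle=a\gamma d+o_P(d)$. The choice of $\theta$ gives, uniformly over $\phi\in F$,
$$\langle w,dv+\phi\rangle=\gamma\Big(\langle\beta,\phi\rangle-\frac{1-\rho}2\,d\Big)+o_P(d).$$
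By (6), the absolute value of this quantity is at most $a\gamma d+o_P(d)$. On $W$, the maximum of $\langle w,\cdot\rangle$ is $r\|w\|=a\gamma d+o_P(d)$. So again $G=o_P(d)$, and Lemma 1(iii) with (9) yields
$$\Gamma(z)\le(a-a^2/4)\,d+o_P(d)=d/c_\rho+o_P(d).$$

To pass to expectations, note that
$$0\le\Gamma(z)\le\max_{u\in K}\langle z,u\rangle\le d|\tau|+\Big(d\sum_{i\le d}z_i^2\Big)^{1/2}+r\|z\|.$$
The right side has second moment $O(d^2)$, so $\Gamma(z)/d$ is uniformly integrable. Thus $\limsup\mathbb E\Gamma(z)/d\le1/c_\rho$. Together with (3) and (8), this proves the theorem. ∎

**Remarks.** For iid Gaussian noise, $\omega(f)/\sigma^2$ is the number of degrees of freedom of the projection onto $K$. Lemmas 1 and 2 give $\omega(f)\le\frac43\omega(0)$. The calculation for permuted labels also applies with $f=0$, so this is sharp: *a target can raise the degrees of freedom of a symmetric convex model by up to one third, and no more.*

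No penalty that ignores the order of the labels can improve on $\widehat e_{\rm gen}$. Indeed, suppose that $\mathrm{pen}(y)$ is permutation invariant, and that its expectation bounds the left side of (1) for all targets and all exchangeable noise. Given a vector $y$, take $f=\bar y\mathbf 1$ and $\xi=y^\pi-\bar y\mathbf 1$. Then (3) gives $\mathrm{pen}(y)\ge\widehat e_{\rm gen}$.

## 3 Bounding the Out-Sample Error for Random Inputs

With imbalanced labels, $y^\pi-\bar y\mathbf 1$ consists of a few spikes and looks very unlike a vector of random signs. We first show that it nevertheless controls the fit to random signs.

### 3.1 Permutation Dimension

**Lemma 3.** *If $\zeta_1,\dots,\zeta_m$ are independent, symmetric, square integrable random vectors, then*
$$\mathbb E\,\Gamma\Big(\sum_j\zeta_j\Big)\le\frac43\sum_j\mathbb E\,\Phi(\zeta_j).$$

*Proof.* The left side is $\sum_j\mathbb E\langle\zeta_j,\Pi(f_j+\zeta_j)\rangle$, where $f_j=\sum_{i\ne j}\zeta_i$. Condition on $f_j$ and apply Lemma 2(b). ∎

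Let $\varepsilon$ be uniform on $\{\pm1\}^n$.

**Theorem 3.** *For every regular model, every label vector $y$, and every $t\ge\max_i|y_i-\bar y|$,*
$$\mathbb E_\varepsilon\Phi(t\varepsilon)\le46\,t^2\,\widehat d .$$

*Proof.* If $y$ is constant, use $\Phi(t\varepsilon)\le t^2n$. Otherwise let $s^2=\frac1n\sum_i(y_i-\bar y)^2\le t^2$, and let $m=\lceil16t^2/s^2\rceil\le17t^2/s^2$. With independent uniform signs $\eta_j$ and permutations $\pi_j$, set
$$Z=\sum_{j=1}^m\eta_j\,(y^{\pi_j}-\bar y\mathbf 1).$$
We have $\mathbb E_\pi\Gamma(y^\pi)=\hat\sigma_y^2\widehat d\le2s^2\widehat d$. So Lemmas 1(ii) and 3 give
$$\mathbb E\Phi(Z)\le\tfrac83ms^2\widehat d\le46t^2\widehat d.$$
It remains to prove that $\mathbb E\Phi(t\varepsilon)\le\mathbb E\Phi(Z)$.

The vector $Z$ is exchangeable and symmetric, and its coordinates sum to zero. Put $V=\mathbb EZ_1^2=ms^2\ge16t^2$. Then $\mathbb EZ_1^4\le3V^2+t^2V\le4V^2$, and Hölder's inequality gives
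$$\mathbb E|Z_1|\ge V^{3/2}(\mathbb EZ_1^4)^{-1/2}\ge2t.$$

Let $T_k$ be the sum of the $k$ largest coordinates of $Z$. This is concave in $k$, and $T_0=T_n=0$. If $Z\ne0$ has $l$ positive coordinates, then $T_l=\frac12\|Z\|_1$ and
$$T_k\ge T_l\min\Big\{\frac kl,\frac{n-k}{n-l}\Big\}.$$
Suppose $k\le n/2$. If $k\le l\le n-k$, this gives $T_k+T_{n-k}\ge T_l(\frac kl+\frac k{n-l})\ge\frac{4k}nT_l$. For other $l$ it gives $T_k+T_{n-k}\ge T_l$. Hence, for every $k$,
$$T_k+T_{n-k}\ge\frac{2k(n-k)}{n^2}\|Z\|_1 .$$
Since $T_k(-Z)=T_{n-k}(Z)$, symmetry yields $\mathbb ET_k\ge2t\,k(n-k)/n$.

Fix $0<k<n$. Let $\varepsilon^{(k)}$ equal $+1$ on the $k$ largest coordinates of $Z$ and $-1$ elsewhere, with ties broken uniformly at random. By exchangeability, $\varepsilon^{(k)}$ is uniform among sign vectors with $k$ positive entries, and
$$\mathbb E[Z\mid\varepsilon^{(k)}]=\lambda_k\big(\varepsilon^{(k)}-\bar\varepsilon^{(k)}\mathbf 1\big)$$
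for some number $\lambda_k$. Taking the inner product with $\varepsilon^{(k)}$ gives $2\mathbb ET_k=4\lambda_kk(n-k)/n$, so $\lambda_k\ge t$. An even convex function is nondecreasing along rays from the origin. Therefore, by Jensen's inequality,
$$\mathbb E\Phi(Z)\ge\mathbb E\Phi(\lambda_k\varepsilon^{(k)})\ge\mathbb E\Phi(t\varepsilon^{(k)}).$$
For $k\in\{0,n\}$ the last expression is zero. Averaging over $k\sim\mathrm{Bin}(n,\frac12)$ completes the proof. ∎

### 3.2 Bound for the Out-Sample Error

Now let $(\mathbf x_i,y_i)$ be iid with law $P$ and empirical measure $P_n$, and let $e_{\rm out}(h)=P(h(\mathbf x)-y)^2$. As usual, we assume that the suprema below are measurable. We use the following result.

**Lemma 4** (Bartlett *et al.*, 2005, Theorem 2.1 with $\alpha=\frac12$). *Suppose that the functions of a class $\mathcal F$ take values in a common interval of length $M$ and have variance at most $V$. For $\nu>0$, with probability at least $1-2e^{-\nu}$,*
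$$\sup_{\varphi\in\mathcal F}(P-P_n)\varphi\le6\,\mathbb E_\varepsilon\sup_{\varphi\in\mathcal F}\frac1n\sum_i\varepsilon_i\varphi(\mathbf x_i,y_i)+\sqrt{\frac{2V\nu}n}+\frac{16M\nu}{3n}.$$
*The same holds for $P_n-P$.*

We also use the contraction inequality (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). It states that applying an $L$-Lipschitz function to each coordinate multiplies such a Rademacher average by at most $L$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that $|y|\le1$, that $\mathcal H$ is regular with $\sup h-\inf h\le2$ for all $h\in\mathcal H$, and that $h^*$ minimizes $e_{\rm out}$ over $\mathcal H$. Then, with probability at least $1-\delta$,*
$$e_{\rm out}(g)-e_{\rm out}(h^*)\ \le\ e_{\rm gen}(g)-e_{\rm gen}(h^*)\ \le\ C\,\frac{\widehat d+\ln(2/\delta)}n .$$

*Proof.* The first inequality holds because $e_{\rm in}(g)\le e_{\rm in}(h^*)$.

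The free intercept forces $P_ng=\bar y$ and $Ph^*=Py$, so $|g|,|h^*|\le3$. For $r>0$ define
$$\mathcal G_r=\{h-h^*:h\in\mathcal H,\ |h|\le3,\ P(h-h^*)^2\le r\},\qquad \ell_\psi=(h^*+\psi-y)^2-(h^*-y)^2,$$
$$A_r=\mathbb E_\varepsilon\sup_{\psi\in\mathcal G_r}\frac{\langle\varepsilon,\psi\rangle}n,\qquad \Delta_r=\sup_{\psi\in\mathcal G_r}\max\big\{(P-P_n)\ell_\psi,\ (P_n-P)\psi^2\big\}.$$
On the relevant range, both $\ell_\psi$ and $\psi^2$ are 12-Lipschitz functions of $\psi(\mathbf x)$ that vanish at zero. Each takes values in an interval of length 36. By Lemma 4 and contraction, with probability at least $1-4e^{-\nu}$,
$$\Delta_r\le72A_r+17\sqrt{r\nu/n}+192\,\nu/n.\tag{10}$$

On the sample, each $\psi\in\mathcal G_r$ has the form $\bar\psi\mathbf 1+2u$ with $u\in K$. Therefore
$$t\langle\varepsilon,\psi\rangle-\tfrac18\|\psi\|^2=n\big(t\bar\varepsilon\bar\psi-\tfrac18\bar\psi^2\big)+2\big(\langle t\varepsilon,u\rangle-\tfrac14\|u\|^2\big)\le2nt^2\bar\varepsilon^{\,2}+2\Phi(t\varepsilon).$$
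Also $\|\psi\|^2\le n(r+\Delta_r)$. So for $t\ge2$, Theorem 3 gives, on every sample,
$$A_r\le\frac{92\,t\,(\widehat d+1)}n+\frac{r+\Delta_r}{8t}.$$
Substitute this into (10) with $t=72$, and use $17\sqrt{r\nu/n}\le r/8+578\nu/n$. For an absolute constant $C_1$ we get
$$\Delta_r\le\tfrac27r+C_1(\widehat d+1+\nu)/n .$$
Apply this with $r=2^j/n$ and $\nu=j+\ln(4/\delta)$, for all $j\ge1$. The failure probabilities sum to less than $\delta$. Outside the failure event, one of these radii satisfies both $\Delta_r\le r/2$ and $r\le C(\widehat d+\ln(2/\delta))/n$. Fix that radius.

Convexity of $\mathcal H$ and optimality of $h^*$ give $P\ell_\psi\ge P\psi^2$ on $\mathcal G_r$. Suppose that $P(g-h^*)^2>r$. Then some $\psi=\theta(g-h^*)$ with $0<\theta<1$ lies in $\mathcal G_r$ and has $P\psi^2=r$. By convexity of the loss, $P_n\ell_\psi\le\theta P_n\ell_{g-h^*}\le0$. This forces $\Delta_r\ge r$, a contradiction. Hence $g-h^*\in\mathcal G_r$, and
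$$e_{\rm gen}(g)-e_{\rm gen}(h^*)=(P-P_n)\ell_{g-h^*}\le r/2.\qquad\blacksquare$$

**Remarks.** The term $e_{\rm gen}(h^*)$ is a centered average of bounded iid variables. Integrating over $\delta$ therefore gives $\mathbb E\,e_{\rm gen}(g)\le C(\mathbb E\widehat d+2)/n$.

Suppose a real-valued regular model as in Theorem 4 is fitted to $\pm1$ labels. By Hoeffding's inequality, with probability at least $1-\delta$, either all labels coincide or
$$e_{\rm out}(g)\le e_{\rm in}(g)+\frac{C\,\widehat e_{\rm gen}}{1-\bar y^2}+O\Big(\sqrt{\tfrac1n\ln\tfrac2\delta}\Big).$$
For these models, imbalance costs a multiplicative factor and creates no additive bias.

That factor has the right order. Take $d+1$ inputs, and let $\mathcal H$ contain all functions of oscillation at most 2. One input has probability $1-2q$ and label $+1$. The others share the remaining probability and have fair coin labels. Least squares fits the average label at each input. As $n\to\infty$,
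$$n\,\mathbb Ee_{\rm gen}(g)\to2d,\qquad n\,\widehat e_{\rm gen}\to2d\cdot4q(1-q),\qquad1-\bar y^2\to4q(1-q).$$

### 3.3 Concentration of the Permutation Estimate

A single permutation bounds $\widehat e_{\rm gen}$ with a remainder of order $1/n$. The argument is a standard use of the convex distance; see Samson (2017) for related deviation bounds.

**Theorem 5.** *Let $\mathcal H$ be regular, fix $y$, and let $R=\max_iy_i-\min_iy_i$. With probability at least $1-\delta$ over $\pi$,*
$$\widehat e_{\rm gen}\le2\,e^\pi_{\rm gen}+512R^2\,\frac{\ln(1/\delta)}n .$$

*Proof.* For a nonempty set $A$ of permutations, let $D_A(\pi)$ be the distance from the origin to the convex hull of the vectors $(1_{\pi_i\ne\pi'_i})_{i\le n}$, $\pi'\in A$. Talagrand (1995, Theorem 5.1) proves that $\mathbb Ee^{D_A^2/16}\le1/\mathbb P(A)$. Hence $\mathbb ED_A^2\le16\ln(1/\mathbb P(A))$.

Let $H(\pi)=\Phi(y^\pi)$, with maximizer $u$. Shrinking $u$ toward zero cannot increase the objective. So $\langle y^\pi,u\rangle\ge\frac12\|u\|^2$, and $\|u\|^2\le4H(\pi)$. For every $\pi'$,
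$$H(\pi)\le H(\pi')+R\sum_i|u_i|\,1_{\pi_i\ne\pi'_i}.$$
Put $\alpha=\max_AH$. Taking convex combinations over $\pi'\in A$ gives $H\le\alpha+2R\sqrt H\,D_A$, and so $\sqrt H\le\sqrt\alpha+2RD_A$. Taking $L^2$ norms,
$$\sqrt{\mathbb EH}\le\sqrt\alpha+8R\sqrt{\ln(1/\mathbb P(A))}.$$
Consequently the set $A=\{\sqrt H<\sqrt{\mathbb EH}-8R\sqrt{\ln(1/\delta)}\}$ has probability at most $\delta$. Outside it, $\mathbb EH\le\frac32H(\pi)+192R^2\ln(1/\delta)$. Finally, Lemma 1(ii) gives $\widehat e_{\rm gen}\le\frac8{3n}\mathbb EH$ and $H(\pi)\le\frac n2e^\pi_{\rm gen}$. ∎

## 4 Counterexamples

We show that (1) fails for every constant if we drop closure under negation, drop convexity, or replace the constraint by a penalty. Every example keeps the intercept. Here $\Pi$ denotes the centered fit, and $\Gamma$ and $\omega$ are defined from it as before.

Let the noise be standard Gaussian. Fix $d$, let $n\to\infty$, and put $L=n^{1/4}$. Choose orthonormal $v,u_1,\dots,u_d\in\mathbf 1^\perp$. Let $U$ be the span of the $u_j$, and let $S_U$ and $S$ be the projections onto $U$ and $U+\mathbb Rv$.

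Each target below has $f\perp\mathbf 1$ and $\|f\|=O(L)$, so
$$\mathbb E\|Sf^\pi\|^2=\frac{(d+1)\|f\|^2}{n-1}\to0.$$
Thus $Sy^\pi$ is a standard Gaussian vector of dimension $d+1$, plus a term that vanishes in $L^2$.

**No negation.** Let $K=\{sv+u:u\in U,\ \|u\|\le s/\sqrt d\}$, a convex cone, and let $f=Lv$. Then
$$\Gamma(z)=\|\Pi z\|^2\le\big(|\langle z,v\rangle|+\|S_Uz\|/\sqrt d\big)^2,$$
so $\limsup\mathbb E\Gamma(y^\pi)\le4$.

**No convexity.** Let $K=\{0\}\cup(Lv+U)\cup(-Lv+U)$ and $f=Lv$. Then $\Gamma(z)\le2\|Sz\|^2\,1_{\|Sz\|\ge L/2}$, so $\mathbb E\Gamma(y^\pi)\to0$.

**The penalized lasso.** Let $\Pi z$ be obtained by soft-thresholding the coefficients $\langle z,u_j\rangle$ at level $L$, and let $f=2L\sum_ju_j$. Then $\Gamma(z)\le\|Sz\|^2\,1_{\|Sz\|\ge L}$, so $\mathbb E\Gamma(y^\pi)\to0$.

In all three cases, $\Pi(f+\xi)-\Pi f$ lies in the range of $S$ and has norm at most $2\|S\xi\|$. With probability tending to one, it equals $S\xi$ in the first case and $S_U\xi$ in the others. Dominated convergence gives $\liminf\omega(f)\ge d$. Since $d$ is arbitrary, no constant works in (1).

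## 5 Discussion

Permuted labels are not the worst case for overfitting, even for a convex symmetric model with Gaussian noise. For regular models with exchangeable noise, however, they are within a small factor of the worst case, and the factor depends on the asymmetry of the noise. Once divided by the label variance, the same estimate serves as a data-dependent dimension for random inputs.

Two questions remain. We have determined $c(\mu)$ for symmetric and two-valued laws, but for other laws we know only that $c_{\rho(\mu)}\le c(\mu)\le16/7$. Also, our constant in Theorem 4 is large, and its best value is unknown.

## References

- Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, **33**, 1497–1537.
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, **42**, 2340–2381.
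- Correa, J. R., Schulz, A. S., and Stier-Moses, N. E. (2008). A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, **64**, 457–469.
- Efron, B. (2004). The estimation of prediction error: Covariance penalties and cross-validation. *JASA*, **99**, 619–632.
- Hu, H. and Simchi-Levi, D. (2026). Interleaved resampling and refitting: Data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218.
- Janson, L., Fithian, W., and Hastie, T. (2015). Effective degrees of freedom: A flawed metaphor. *Biometrika*, **102**, 479–485.
- Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? *Biometrika*, **101**, 771–784.
- Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proc. COLT*.
- Magdon-Ismail, M. (2010). Permutation complexity bound on out-sample error. In *Proc. NIPS*.
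- Magdon-Ismail, M. and Mertsalov, K. (2011). A permutation approach to validation. Manuscript; preliminary version in *Proc. SIAM Data Mining*, 2010.
- Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.
- Roughgarden, T. and Tardos, É. (2002). How bad is selfish routing? *Journal of the ACM*, **49**, 236–259.
- Samson, P.-M. (2017). Transport-entropy inequalities on locally acting groups of permutations. *Electronic Journal of Probability*, **22**.
- Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.
- Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, **81**, 73–205.
- Tibshirani, R. and Knight, K. (1999). The covariance inflation criterion for adaptive model selection. *JRSS B*, **61**, 529–546.
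- Tolstikhin, I., Zhivotovskiy, N., and Blanchard, G. (2015). Permutational Rademacher complexity: A new complexity measure for transductive learning. In *Proc. ALT*.
- Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
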